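\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\C}{\mathbf{C}}
\newcommand{\A}{\mathrm{A}}
\newcommand{\B}{\mathrm{B}}
\newcommand{\rE}{\mathrm{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\hN}{\widehat{\mathcal{N}}}
\newcommand{\Id}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rloc}{r_{\mathrm{loc}}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\rank}{rank}
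\DeclareMathOperator{\E}{\mathbf{E}}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}

\title{Approximating quantum channels by channels with nearly minimal Kraus rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many Kraus operators are needed to reproduce approximately all outputs of a finite-dimensional quantum channel, in the absence of a reference system. Lancien and Winter showed that, at fixed accuracy, order $d\log d$ suffice, where $d$ is the larger of the input and output dimensions. We prove that order $r/\eps^2$ suffice, where $r\leq d$ is the largest rank of the image of a pure state under the channel or its dual. The approximating map is exactly trace preserving, and its outputs are within a factor $1\pm\eps$ of the original ones in the operator order. For every channel, such an approximation requires at least $r$ Kraus operators. For approximation in trace norm, we bound the optimal Kraus rank from both sides by one smoothed quantity, taken at two different smoothing levels, up to logarithmic factors and a power of $1/\eps$. This yields a single-letter formula, with a strong converse, for the environment size per copy needed to approximate many copies of a channel.
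\end{abstract}

\section{Introduction}

A quantum channel is a completely positive (CP) and trace preserving (TP) map. To implement one, we couple the system to an environment which is afterwards discarded, and the size of this environment is a basic measure of cost. This paper is about how far that cost drops once a small error is allowed.

We begin with notation. All Hilbert spaces are finite dimensional. For such a space $\A$, we write $|\A|$ for its dimension, and $\cL(\A)$, $\cH(\A)$, $\cD(\A)$ for its linear operators, Hermitian operators and states. Schatten norms are denoted by $\|\cdot\|_p$, and $\cH(\A)$ is a real Euclidean space for $\|\cdot\|_2$. For a projector $P$ we set $P^\perp=\Id-P$. Logarithms are natural, and $S$ is the von Neumann entropy. The letter $C$ stands for a universal constant whose value may change from line to line.

Any CP map $\cN:\cL(\A)\to\cL(\B)$ has Kraus and Stinespring representations
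\begin{equation}\label{eq:rep}
\cN(X)=\sum_{i=1}^s K_iXK_i^\dagger=\tr_{\rE}\big(VXV^\dagger\big),\qquad V=\sum_{i=1}^sK_i\otimes\ket{i}:\A\to\B\otimes\rE,
\end{equation}
and it is TP exactly when $V$ is an isometry. The least possible $s=|\rE|$ is the Kraus rank $r_K(\cN)$. The dual map is $\cN^*(Y)=\sum_iK_i^\dagger YK_i$, and the complementary map is $\cN^c(X)=\tr_{\B}(VXV^\dagger)$. For a vector $x$ we abbreviate $\cN(\proj{x})$ to $\cN(x)$.

The Kraus rank can be as large as $|\A||\B|$. Lancien and Winter \cite{LW} proved that every channel is nevertheless close to one with Kraus rank of order $d\log d$, where $d=\max(|\A|,|\B|)$. They asked whether the logarithm is needed, what the best compression of a given channel is, and what the optimal rate is for many copies of a channel. We show that the logarithm is not needed, even for a stronger notion of approximation than theirs. We also give upper and lower bounds for each individual channel, and we compute the rate exactly.

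Section \ref{sec:background} defines the two notions of approximation that we use and reviews earlier work. The main results are stated in Section \ref{sec:results} and proved in Section \ref{sec:proofs}. Section \ref{sec:applications} draws some consequences, and Section \ref{sec:discussion} lists what remains open.

\section{Notions of approximation and earlier results}
\label{sec:background}

For a Hermiticity-preserving map $\Phi$, set $\|\Phi\|_{1\to1}=\max_{\varrho\in\cD(\A)}\|\Phi(\varrho)\|_1$. By convexity, the maximum is attained at a pure state. For a channel $\cN$ and $0<\eps<2$, define
\[
\hat r_K(\cN,\eps)=\min\big\{r_K(\hN)\ :\ \hN\text{ is CPTP and }\|\hN-\cN\|_{1\to1}\leq\eps\big\}.
\]
A more demanding requirement is approximation in the operator order,
\begin{equation}\label{eq:order}
\forall\ \varrho\in\cD(\A),\quad (1-\eps)\,\cN(\varrho)\leq\hN(\varrho)\leq(1+\eps)\,\cN(\varrho).
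\end{equation}
It implies $\|\hN-\cN\|_{1\to1}\leq\eps$. Equivalently, \eqref{eq:order} says that all the numbers $\bra{y}\cN(x)\ket{y}=\bra{x}\cN^*(y)\ket{x}$ are reproduced with relative error $\eps$. It therefore holds for a pair of maps if and only if it holds for their duals.

The first channel to be compressed was the fully randomizing one, $\mathcal R(X)=(\tr X)\Id/|\B|$, with $|\A|=|\B|=d$. Hayden, Leung, Shor and Winter \cite{HLSW} achieved \eqref{eq:order} for it with order $d\log d/\eps^2$ Kraus operators, and Aubrun \cite{Aubrun} with order $d/\eps^2$.

For a general channel with Kraus rank $|\rE|\geq d$, the main theorem of \cite{LW} gives a CP map $\hN$ with Kraus rank at most $Cd\log(|\rE|/\eps)/\eps^2$ such that
\begin{equation}\label{eq:LW}
\forall\ \varrho\in\cD(\A),\quad \pm\big(\hN(\varrho)-\cN(\varrho)\big)\leq\eps\left(\cN(\varrho)+\frac{\Id}{|\B|}\right).
\end{equation}
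That map is only approximately TP. It can be made exactly TP, but then only closeness in $(1{\to}1)$-norm is guaranteed. The logarithm is removed in \cite{LW} for channels whose outputs all have operator norm $O(1/|\B|)$.

Work on dimension reduction is also relevant. Zhang and Kileel \cite[Example 2.9]{ZK} show that a Gaussian matrix with order $k\log k/\eps^2$ rows preserves norms, up to a factor $1\pm\eps$, on the image of a quadratic map in $k$ variables. They do not consider channels, but applying their result to $(x,y)\mapsto(\bra{y}\otimes\Id)V\ket{x}$ removes the additive term from \eqref{eq:LW}. The logarithm remains, and the resulting map need not be TP.

On channel-dependent bounds, Section 5.1 of \cite{LW} proposes
\[
\Delta(\cN)=\max_{\varrho\in\cD(\A)}\big|S(\varrho)-S(\cN(\varrho))\big|
\]
as a candidate for the logarithm of the optimal approximating Kraus rank. It also introduces the rate
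\[
R(\cN)=\sup_{\eps>0}\ \limsup_{m\to\infty}\ \frac1m\log\hat r_K(\cN^{\otimes m},\eps),
\]
shows that $R(\cN)\geq\Delta(\cN)$, and leaves its value open.

\section{Statement of the main results}
\label{sec:results}

Define the \emph{local rank} of a CP map $\cN:\cL(\A)\to\cL(\B)$ as
\[
\rloc(\cN)=\max\Big\{\max_{x\in\A}\,\rank\cN(x),\ \max_{y\in\B}\,\rank\cN^*(y)\Big\}.
\]
It is at most $\max(|\A|,|\B|)$, and by \eqref{eq:rep} it is also at most $r_K(\cN)$.

\begin{theorem}\label{th:main}
Let $\cN:\cL(\A)\to\cL(\B)$ be a CPTP map and let $0<\eps<1$. There is a CPTP map $\hN$ satisfying \eqref{eq:order} with
\[
r_K(\hN)\leq C\,\frac{\rloc(\cN)}{\eps^2}\leq C\,\frac{\max(|\A|,|\B|)}{\eps^2}.
\]
Its Kraus operators are linear combinations of those of $\cN$, and it can be chosen to agree exactly with $\cN$ on any $\lfloor\eps^{-4}\rfloor$ prescribed input states. Conversely, every CP map $\hN$ satisfying \eqref{eq:order} has $r_K(\hN)\geq\rloc(\cN)$.
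\end{theorem}

Compared with \eqref{eq:LW}, the logarithm and the additive term are gone, and trace preservation is exact. At fixed $\eps$, the bound has the right order for every channel. Prescribing a single input is enough to preserve unitality, or a given fixed point.

The factor $1/\eps^2$ cannot be improved in general, as a routine second moment computation shows. Suppose that a CP map $\widehat{\mathcal R}$ approximates $\mathcal R$ in the sense of \eqref{eq:order}. The operator $J=|\B|\sum_{i,j}\ket{i}\bra{j}\otimes\widehat{\mathcal R}(\ket{i}\bra{j})$ is positive with rank $r_K(\widehat{\mathcal R})$, and $W=J-\Id$ has expectation in $[-\eps,\eps]$ on every product unit vector. Call the two dimensions $a\leq b$. For a uniformly random unit vector $x\in\C^a$,
\[
b\eps^2\geq\E\big\|(\bra{x}\otimes\Id)W(\ket{x}\otimes\Id)\big\|_2^2=\frac{\|\tr_{\C^a}W\|_2^2+\|W\|_2^2}{a(a+1)}.
\]
Thus $\|J\|_2^2\leq2ab+4a^2b\eps^2$, while $\tr J\geq(1-\eps)ab$. For $\eps\leq1/2$ we conclude that
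\[
r_K(\widehat{\mathcal R})\geq\frac{(\tr J)^2}{\|J\|_2^2}\geq\frac1{24}\min\left(|\A||\B|,\ \frac{\max(|\A|,|\B|)}{\eps^2}\right).
\]

If we only ask for closeness in $(1{\to}1)$-norm, some channels can be compressed far below their local rank. For a channel $\cN$ and $0<\delta<1$, let $\alpha_\delta(\cN)$ be the least $\alpha\geq0$ such that
\begin{equation}\label{eq:alpha}
\forall\ 0\leq Q\leq\Id_{\A},\ \forall\ 0\leq P\leq\Id_{\B},\quad \tr[P\cN(Q)]\leq\delta\tr Q+\alpha\tr P.
\end{equation}
Let $\beta_\delta(\cN)$ be the least integer $k$ such that, for every unit vector $x$, the $k$ largest eigenvalues of $\cN(x)$ sum to at least $1-\delta$. So $\alpha_\delta$ measures how much $\cN$ can shrink a subspace, and $\beta_\delta$ how much it can spread a pure state. Set
\[
D_\delta(\cN)=\max\big(\alpha_\delta(\cN),\beta_\delta(\cN)\big)\geq1 .
\]

\begin{theorem}\label{th:trace}
Let $\cN$ be a CPTP map and let $0<\eps<2$. With $D=D_{(\eps/64)^2}(\cN)$,
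\[
D_{\eps/2}(\cN)\ \leq\ \hat r_K(\cN,\eps)\ \leq\ \frac{C}{\eps^6}\,D\log^2\left(\frac{4D}{\eps}\right).
\]
\end{theorem}

For instance, $D_\delta(\mathcal R)\leq\max(|\B|,|\A|/|\B|)$. When $|\A|=|\B|^2$, this is the square root of $\rloc(\mathcal R)$. For tensor powers, the two sides of Theorem \ref{th:trace} have the same exponential growth, which can be computed.

\begin{theorem}\label{th:rate}
Let $\cN$ be a CPTP map, and set
\[
R_1=\max_{\varrho\in\cD(\A)}\min\big\{S(\cN(\varrho)),S(\cN^c(\varrho))\big\},\qquad
R_2=\max_{\varrho\in\cD(\A)}\big\{S(\varrho)-S(\cN(\varrho))\big\}.
\]
Then, for every $0<\eps<2$,
\[
\lim_{m\to\infty}\frac1m\log\hat r_K(\cN^{\otimes m},\eps)=\max(R_1,R_2).
\]
In particular, $R(\cN)=\max(R_1,R_2)$.
\end{theorem}

Since every $\eps<2$ is allowed, this includes a strong converse: below the optimal rate, the error tends to its largest possible value. The quantity $R_2$ is known as the thermodynamic capacity of $\cN$ for trivial Hamiltonians \cite{FBB}.

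Let us outline the proofs and the origin of their ingredients. Instead of sampling Kraus operators independently as in \cite{LW}, we repeatedly remove a quarter of the environment while respecting linear constraints. Each step projects a Gaussian matrix onto a convex set. This idea comes from Rothvoss's partial colouring algorithm \cite{Rothvoss}, and iterated partial colouring was used for graph sparsification by Reis and Rothvoss \cite{RR}. Here the eigenvalues of an operator on the environment play the role of the coordinates. We count the saturated ones through the divergence of the projection, a device from shape-restricted regression \cite{MW}.

For Theorem \ref{th:main}, we control the error of a step on a norming set obtained from tensor powers, a technique found in \cite{Barvinok,AP} and used for sketching in \cite{ZK}. The classical argument of Flanders \cite{Flanders} (see also \cite{dSP}) then replaces the dimensions by the local rank. Theorem \ref{th:trace} needs two approximate decompositions of the Stinespring isometry. One is a form of Pisier's non-commutative Varopoulos lemma \cite{Pisier}. The other rests on a fourth moment estimate of non-commutative Khintchine type \cite{LPP}. We prove all of these ingredients in the form that we need.

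\section{Proofs of the main results}
\label{sec:proofs}

We use the minimax theorem for continuous convex-concave functions on compact convex sets, and the following standard estimates. Below, $N(T,t)$ is the least number of Euclidean balls of radius $t$, centred in $T$, that cover $T$.

\begin{theorem}[see e.g.~\cite{BLM,LT}]\label{th:tools}
Let $g$ be a standard Gaussian vector in a finite-dimensional real Euclidean space.
\begin{itemize}
\item[(a)] If $F$ is $L$-Lipschitz, then $\E\exp(F(g)-\E F(g))\leq\exp(L^2/2)$.
\item[(b)] If $\xi_1,\dots,\xi_k$ are real random variables with $\E e^{\lambda\xi_i}\leq e^{\kappa^2\lambda^2}$ for all real $\lambda$, then $\E\max_i|\xi_i|\leq C\kappa\sqrt{\log(2k)}$.
\item[(c)] (Sudakov) For a bounded set $T$, $\log N(T,t)\leq C(\E\sup_{w\in T}\langle g,w\rangle)^2/t^2$.
\item[(d)] (Dual Sudakov) For a seminorm $q$, the Euclidean unit ball contains a $t$-net for $q$ with at most $\exp(C(\E q(g))^2/t^2)$ points.
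\item[(e)] (Dudley) If a random vector $Y$ satisfies $\E e^{\langle Y,w\rangle}\leq e^{\kappa^2\|w\|^2}$ for all $w$, and $T$ is finite, then $\E\max_{w,w'\in T}\langle Y,w-w'\rangle\leq C\kappa\int_0^\infty\sqrt{\log N(T,t)}\,dt$.
\end{itemize}
\end{theorem}

Given a CP map $\cM$ with Stinespring operator $V:\A\to\B\otimes\rE$, and $Y\in\cH(\rE)$, set
\[
\cM_Y(X)=\tr_{\rE}\big[(\Id\otimes Y)VXV^\dagger\big].
\]
If $\Id+Y\geq0$, then $\cM+\cM_Y$ has Stinespring operator $(\Id\otimes\sqrt{\Id+Y})V$. It is therefore CP, its Kraus rank is at most $\rank(\Id+Y)$, and its Kraus operators are linear combinations of those of $\cM$. The next proposition supplies suitable operators $Y$.

\begin{proposition}\label{prop:step}
Let $|\rE|=s$, and let $\cS\subset\cH(\rE)$ be a real subspace of codimension at most $s^2/32$. There is a random $Y\in\cS$ with $\|Y\|_\infty\leq1$ such that:
\begin{itemize}
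\item[(i)] $\E\exp(\tr[YW])\leq\exp(512\|W\|_2^2/s)$ for all $W\in\cH(\rE)$;
\item[(ii)] for every seminorm $q$ on $\cH(\rE)$, there is $Y_0\in\cS$ with
\[
\|Y_0\|_\infty\leq1,\qquad\rank(\Id+Y_0)\leq3s/4,\qquad q(Y_0)\leq2\E q(Y).
\]
\end{itemize}
\end{proposition}

\begin{proof}
Let $\pi$ be the nearest-point projection of $\cH(\rE)$ onto the symmetric compact convex set $\mathcal C=\{Y\in\cS:\|Y\|_\infty\leq1\}$. The point $Y=\pi(H)$ of $\mathcal C$ is characterized by
\begin{equation}\label{eq:proj}
\forall\ Y'\in\mathcal C,\quad\tr[(H-Y)(Y'-Y)]\leq0 .
\end{equation}
The map $\pi$ is odd, $1$-Lipschitz and monotone. Take $H=\tau G$, where $G$ is standard Gaussian in $\cH(\rE)$ and $\tau=32/\sqrt s$, and set $Y=\pi(H)$. Then $\tr[YW]$ is an odd, $\tau\|W\|_2$-Lipschitz function of $G$. So (i) follows from Theorem \ref{th:tools}(a).

Let $f$ be the number of eigenvalues of $Y$ in the open interval $(-1,1)$. Let $\mathcal T$ consist of the elements of $\cS$ supported on the span of the corresponding eigenvectors, so that $\dim\mathcal T\geq f^2-s^2/32$. If $Z\in\mathcal T$ and $|t|$ is small, then $Y\pm tZ\in\mathcal C$. Hence $\tr[(H-Y)Z]=0$ by \eqref{eq:proj}, and a second use of \eqref{eq:proj} gives $\pi(H+tZ)=Y+tZ$.

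The Lipschitz map $\pi$ is differentiable almost everywhere. We have just seen that its derivative is the identity on $\mathcal T$, and by monotonicity the derivative has a non-negative quadratic form. Taking its trace in an orthonormal basis adapted to $\mathcal T$ gives
\[
\operatorname{div}\pi(H)\geq f^2-s^2/32 .
\]
On the other hand, Gaussian integration by parts, together with $\|Y\|_2\leq\sqrt s$ and $\E\|H\|_2\leq\tau s$, gives
\[
\E\operatorname{div}\pi(H)=\frac{\E\tr[HY]}{\tau^2}\leq\frac{s^{3/2}}{\tau}=\frac{s^2}{32}.
\]
Therefore $\E f^2\leq s^2/16$. By Markov's inequality, the event $f>s/2$ has probability at most $1/4$, and the event $q(Y)>2\E q(Y)$ has probability at most $1/2$. Pick a realization of $Y$ outside both events. At least $s/2$ of its eigenvalues are $\pm1$, so either $Y$ or $-Y$ has the eigenvalue $-1$ with multiplicity at least $s/4$. That operator is the required $Y_0$.
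\end{proof}

We first estimate the error of one step in the operator order. Observe that
\begin{equation}\label{eq:v}
\bra{y}\cM_Y(x)\ket{y}=\bra{v}Y\ket{v}\quad\text{and}\quad\bra{y}\cM(x)\ket{y}=\|v\|^2,
\end{equation}
where $v=v(x,y)=(\bra{y}\otimes\Id)V\ket{x}\in\rE$.

\begin{lemma}\label{lem:norming}
Assume that $|\A|,|\B|\leq d$ and $V\neq0$. Let $\Sigma$ be the closure of the set of unit vectors of the form $v(x,y)$, and set $q(Y)=\max_{v\in\Sigma}|\bra{v}Y\ket{v}|$. The random operator of Proposition \ref{prop:step} satisfies $\E q(Y)\leq C\sqrt{d/s}$.
\end{lemma}

\begin{proof}
The vector $v(x,y)^{\otimes d}$ is the image of $x^{\otimes d}\otimes\bar y^{\otimes d}$ under a fixed linear map. Counting the dimensions of the symmetric subspaces, we see that the span of $\{v^{\otimes d}:v\in\Sigma\}$ has dimension $h\leq\binom{2d-1}{d}^2\leq16^d$.

By compactness, we can choose $v_1,\dots,v_h\in\Sigma$ that maximize $|\det(v_1^{\otimes d},\dots,v_h^{\otimes d})|$, the determinant being computed in this span. By Cramer's rule, every $v\in\Sigma$ satisfies $v^{\otimes d}=\sum_ic_iv_i^{\otimes d}$ with all $|c_i|\leq1$. Then $\bra{v}Y\ket{v}^d=\sum_{i,j}\bar c_ic_j\bra{v_i}Y\ket{v_j}^d$, and hence
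\[
q(Y)\leq h^{2/d}\max_{i,j}|\bra{v_i}Y\ket{v_j}|\leq256\max_{i,j}|\bra{v_i}Y\ket{v_j}| .
\]
The real and imaginary parts of $\bra{v_i}Y\ket{v_j}$ have the form $\tr[YW]$, with $W$ Hermitian and $\|W\|_2\leq1$. By Proposition \ref{prop:step}(i) and Theorem \ref{th:tools}(b), $\E q(Y)\leq C\sqrt{\log(4h^2)/s}\leq C\sqrt{d/s}$.
\end{proof}

\begin{lemma}\label{lem:flanders}
Let $\cN$ be a CP map and let $d=\rloc(\cN)$. There are subspaces $\A_1\subset\A$ and $\B_1\subset\B$ of dimension at most $d$, and a decomposition $\cN=\cN_0+\cN_1$ into CP maps, with the following properties: $r_K(\cN_0)\leq2d$, and the Kraus operators of $\cN_1$ vanish on $\A_1^\perp$ and have range in $\B_1$.
\end{lemma}

\begin{proof}
Let $\cK$ be the span of the Kraus operators of $\cN$, so that $\rank\cN(x)=\dim\cK x$ and $\rank\cN^*(y)=\dim\cK^\dagger y$. Choose $x_0$ and $y_0$ maximizing these two dimensions, and set $\B_1=\cK x_0$ and $\A_1=\cK^\dagger y_0$.

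We claim that any $K\in\cK$ with $Kx_0=0$ has range in $\B_1$. Suppose instead that $Kx\notin\B_1$. Take $L_1,\dots,L_k\in\cK$ such that the vectors $L_ix_0$ form a basis of $\B_1$. For small $t\neq0$, the vectors $L_i(x_0+tx)$ and $K(x_0+tx)/t=Kx$ are $k+1$ independent elements of $\cK(x_0+tx)$, which contradicts the choice of $x_0$. In the same way, $K^\dagger y_0=0$ forces $K^\dagger$ to have range in $\A_1$.

The subspace $\cK_1=\{K\in\cK:Kx_0=0,\ K^\dagger y_0=0\}$ has codimension at most $2d$ in $\cK$. Give $\cK$ the inner product for which a fixed minimal Kraus family is orthonormal. Every orthonormal basis of $\cK$ is then a Kraus family for $\cN$. Orthonormal bases of $\cK_1^\perp$ and $\cK_1$ define $\cN_0$ and $\cN_1$ respectively.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Set $d=\rloc(\cN)$ and decompose $\cN$ by Lemma \ref{lem:flanders}. We keep $\cN_0$ and compress $\cN_1$, viewed as a map from $\cL(\A_1)$ to $\cL(\B_1)$. Let $\varrho_j$ be the compressions to $\A_1$ of the prescribed states. Set $n=\lceil C_1d/\eps^2\rceil$, where $C_1\geq8$ is a large constant.

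Start from $\cM=\cN_1$, and repeat the following step as long as $s=r_K(\cM)>n$. Take a Stinespring representation of $\cM$ with $|\rE|=s$, and let
\[
\cS=\big\{Y\in\cH(\rE)\ :\ \cM_Y^*(\Id)=0\text{ and }\cM_Y(\varrho_j)=0\text{ for all }j\big\}.
\]
Its codimension is at most $(1+\eps^{-4})d^2\leq s^2/32$. Apply Proposition \ref{prop:step}(ii) with the seminorm of Lemma \ref{lem:norming}, and replace $\cM$ by $\cM'=\cM+\cM_{Y_0}$. Then $r_K(\cM')\leq3s/4$, and by \eqref{eq:v},
\[
\forall\ \varrho,\quad(1-\theta)\cM(\varrho)\leq\cM'(\varrho)\leq(1+\theta)\cM(\varrho),\qquad\text{where }\theta=C\sqrt{d/s}.
\]

The successive values of $s$ all exceed $n$, and each is at most $3/4$ of the previous one. So the numbers $\theta$ sum to at most $C\sqrt{d/n}\sum_{i\geq0}(3/4)^{i/2}$, which is at most $\eps/2$ when $C_1$ is large enough. Consequently $\prod(1-\theta)\geq1-\eps$ and $\prod(1+\theta)\leq e^{\eps/2}\leq1+\eps$.

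Let $\hN_1$ be the final map, with its Kraus operators extended by zero on $\A_1^\perp$. Then $\hN=\cN_0+\hN_1$ satisfies \eqref{eq:order} and has Kraus rank at most $2d+n$. By the choice of $\cS$, it is TP and agrees with $\cN$ on the prescribed states. At every step, the Kraus operators stay in the span of those of $\cN$.

Conversely, \eqref{eq:order} implies $\rank\hN(x)=\rank\cN(x)$ and $\rank\hN^*(y)=\rank\cN^*(y)$ for all $x,y$. Hence $r_K(\hN)\geq\rloc(\hN)=\rloc(\cN)$.
\end{proof}

We now turn to the trace norm. Fix orthonormal bases of $\B$ and $\rE$. We call $\sum_{j,k}z_{jk}\ket{k}\bra{j}$ the \emph{matrix} of the vector $\sum_{j,k}z_{jk}\ket{j}\otimes\ket{k}\in\B\otimes\rE$, and write $X_x$ for the matrix of $Vx$. It is linear in $x$, and
\begin{equation}\label{eq:X}
\cM(x)=(X_x^\dagger X_x)^T,\qquad\cM_Y(x)=(X_x^\dagger YX_x)^T .
\end{equation}
The point of the next proposition is that the input dimension does not appear in it.

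\begin{proposition}\label{prop:core}
Let $D\geq1$ and $0<\eps<1$. Let $\cN:\cL(\A)\to\cL(\B)$ be a CP map with
\[
|\B|\leq D,\qquad\cN(\Id)\leq D\,\Id,\qquad\cN^*(\Id)\leq2\,\Id .
\]
There is a CP map $\hN$ with $\|\hN-\cN\|_{1\to1}\leq\eps$ and $r_K(\hN)\leq CD\log^2(2D/\eps)/\eps^2$.
\end{proposition}

\begin{proof}
Consider a CP map $\cM:\cL(\A)\to\cL(\B)$ with $|\rE|=s$, $\cM(\Id)\leq D\,\Id$ and $\cM^*(\Id)\leq3\,\Id$. We first show that the random operator of Proposition \ref{prop:step} satisfies
\begin{equation}\label{eq:onestep}
\E\|\cM_Y\|_{1\to1}\leq C\sqrt{D/s}\,\log(2s).
\end{equation}
We have $\|X_x\|_2\leq\sqrt3\|x\|$. By \eqref{eq:X}, $\|\cM_Y\|_{1\to1}=\max_{W\in\Omega}\tr[YW]$, where
\[
\Omega=\bigcup_{\|x\|\leq1}\Omega_x,\qquad\Omega_x=\big\{X_xUX_x^\dagger\ :\ U\in\cH(\B),\ \|U\|_\infty\leq1\big\}.
\]
The set $\Omega$ contains $0$ and has diameter at most $6$. We cover it in two stages.

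Let $g$ be standard Gaussian in $\A$, viewed as a real space, so that $\E\proj{g}=2\,\Id$. For a unit vector $y\in\B$, the function $\|X_gy\|$ is $\sqrt3$-Lipschitz in $g$, and $\E\|X_gy\|^2=2\bra{y}\cM(\Id)^T\ket{y}\leq2D$. The unit sphere of $\B$ has a $1/2$-net with at most $5^{2|\B|}$ points, and $\|X_g\|_\infty$ is at most twice the maximum of $\|X_gy\|$ over this net. Theorem \ref{th:tools}(a,b) thus gives $\E\|X_g\|_\infty\leq C\sqrt D$. By Theorem \ref{th:tools}(d), the unit ball of $\A$ has a $t/8$-net for the seminorm $x\mapsto\|X_x\|_\infty$ with at most $\exp(CD/t^2)$ points. For $x,x'$ in the unit ball and $\|U\|_\infty\leq1$,
\[
\|X_xUX_x^\dagger-X_{x'}UX_{x'}^\dagger\|_2\leq\big(\|X_x\|_2+\|X_{x'}\|_2\big)\|X_{x-x'}\|_\infty\leq4\|X_{x-x'}\|_\infty .
\]
So every point of $\Omega$ lies within $t/2$ of some $\Omega_x$ with $x$ in the net.

Next fix $x$, and let $G$ be standard Gaussian in $\cH(\rE)$. Using $\E GMG=(\tr M)\Id$,
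\[
\E\max_{W\in\Omega_x}\tr[GW]=\E\|X_x^\dagger GX_x\|_1\leq\sqrt{|\B|}\,\big(\E\|X_x^\dagger GX_x\|_2^2\big)^{1/2}=\sqrt{|\B|}\,\|X_x\|_2^2\leq3\sqrt D .
\]
By Theorem \ref{th:tools}(c), $\log N(\Omega_x,t/2)\leq CD/t^2$. Altogether, $\log N(\Omega,t)\leq CD/t^2$ for all $t>0$.

Let $T\subset\Omega$ be a $1/s$-net of minimal size. Then $\log N(T,t)\leq CD\min(s^2,t^{-2})$. Since $0\in\Omega$ and $\|Y\|_2\leq\sqrt s$, Theorem \ref{th:tools}(e) yields
\[
\E\|\cM_Y\|_{1\to1}\leq\frac{2}{\sqrt s}+\E\max_{W,W'\in T}\tr[Y(W-W')]\leq\frac2{\sqrt s}+C\sqrt{\frac Ds}\int_0^6\min(s,1/t)\,dt .
\]
This proves \eqref{eq:onestep}.

Now set $n=\lceil C_1D\log^2(2D/\eps)/\eps^2\rceil$ with $C_1$ large, and start from $\cM=\cN$. As long as $s=r_K(\cM)>n$, apply Proposition \ref{prop:step}(ii) with $q(Y)=\|\cM_Y\|_{1\to1}$ and $\cS=\{Y:\cM_Y(\Id)=0\}$, whose codimension is at most $D^2\leq s^2/32$. Then replace $\cM$ by $\cM+\cM_{Y_0}$. Provided that \eqref{eq:onestep} has applied at each step so far, the accumulated error is at most
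\[
C\sqrt D\sum_{i\geq0}\frac{\log\big(2n(4/3)^i\big)}{\sqrt{n(4/3)^i}}\leq C\sqrt{\frac Dn}\,\log(2n)\leq\eps .
\]
Here we used that $\log(2s)/\sqrt s$ decreases for $s\geq4$, and took $C_1$ large enough. An error of at most $\eps<1$ ensures $\cM^*(\Id)\leq3\,\Id$, while $\cM(\Id)$ never changes. By induction, \eqref{eq:onestep} applies at every step, and the final map is the required $\hN$.
\end{proof}

The next two lemmas reduce a general channel to the setting of Proposition \ref{prop:core}. In both, $\cN$ is a CPTP map with Stinespring isometry $V$, and $0<\delta<1$. The first is the variant of Pisier's lemma mentioned above.

\begin{lemma}\label{lem:alpha}
Let $D>0$ satisfy $D\geq\alpha_\delta(\cN)$. There is $V':\A\to\B\otimes\rE$ with $\|V-V'\|_\infty^2\leq2\delta$ and $\tr_{\rE}(V'V'^\dagger)\leq2D\,\Id$.
\end{lemma}

\begin{proof}
Set $\eta=\delta/D$. For $\|V'\|_2\leq\|V\|_2$, $\varrho\in\cD(\A)$ and $\sigma\in\cD(\B)$, let
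\[
F(V';\varrho,\sigma)=\tr\big[\varrho(V-V')^\dagger(V-V')\big]+\eta\tr\big[(\sigma\otimes\Id)V'V'^\dagger\big].
\]
This function is convex in $V'$ and affine in $(\varrho,\sigma)$.

Fix $\varrho=\sum_ip_i\proj{e_i}$ and $\sigma=\sum_jq_j\proj{f_j}$, written in orthonormal eigenbases. Expand $V=\sum_{i,j}\ket{f_j\otimes v_{ij}}\bra{e_i}$, so that $\|v_{ij}\|^2=\bra{f_j}\cN(e_i)\ket{f_j}$. Let $V'$ keep exactly the terms with $\eta q_j\leq p_i$. Denote by $Q_u$ and $P_u$ the spectral projectors of $\varrho$ and $\eta\sigma$ for the interval $(u,\infty)$. By \eqref{eq:alpha},
\[
F(V';\varrho,\sigma)=\sum_{i,j}\min(p_i,\eta q_j)\|v_{ij}\|^2=\int_0^\infty\tr[P_u\cN(Q_u)]\,du\leq\delta+D\eta=2\delta .
\]
By the minimax theorem, a single $V'$ achieves $F\leq2\delta$ for all $(\varrho,\sigma)$. That is,
\[
\|V-V'\|_\infty^2+\eta\|\tr_{\rE}(V'V'^\dagger)\|_\infty\leq2\delta .\qedhere
\]
\end{proof}

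\begin{lemma}\label{lem:beta}
Set $k=\beta_\delta(\cN)$.
\begin{itemize}
\item[(i)] Let $\varrho\in\cD(\A)$ and $L>0$. Let $P$ and $Q$ be the spectral projectors of $\cN(\varrho)$ and $\cN^c(\varrho)$ for the interval $(1/L,\infty)$, and set $w=\tr[(P^\perp\otimes Q^\perp)V\varrho V^\dagger]$. Then
\[
\sqrt w\leq\sqrt\delta+(2kw/L)^{1/4}.
\]
\item[(ii)] There are projectors $\Pi_{\B}$ on $\B$ and $\Pi_{\rE}$ on $\rE$, of rank at most $8k/\delta^2$, such that
\[
\|(\Pi_{\B}^\perp\otimes\Pi_{\rE}^\perp)V\|_\infty\leq(2+\sqrt2)\sqrt\delta .
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) Diagonalize $\varrho=\sum_ip_i\proj{e_i}$. Consider the random unit vector $x=\sum_i\omega_i\sqrt{p_i}\,e_i$, where the $\omega_i$ are independent and uniform on the unit circle. Let $Z=\sum_i\omega_iZ_i$ be the matrix of $(P^\perp\otimes Q^\perp)Vx$. The operators
\[
\Big(\sum_iZ_i^\dagger Z_i\Big)^T\leq P^\perp\cN(\varrho)P^\perp\qquad\text{and}\qquad\sum_iZ_iZ_i^\dagger\leq Q^\perp\cN^c(\varrho)Q^\perp
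\]
both have trace $w$ and operator norm at most $1/L$. Hence $\E\|Z\|_2^2=w$, and
\[
\E\|Z\|_4^4=\Big\|\sum_iZ_i^\dagger Z_i\Big\|_2^2+\Big\|\sum_iZ_iZ_i^\dagger\Big\|_2^2-\sum_i\|Z_i\|_4^4\leq\frac{2w}{L}.
\]
By the definition of $k$, the matrix $X_x$ is within $\sqrt\delta$, in $\|\cdot\|_2$, of a matrix of rank at most $k$. The same holds for $Z$, which is $X_x$ multiplied on both sides by projectors. Let $\Pi$ be the projector onto the range of this approximation of $Z$. Then
\[
\|Z\|_2\leq\|\Pi^\perp Z\|_2+\|\Pi Z\|_2\leq\sqrt\delta+k^{1/4}\|Z\|_4 .
\]
Taking $L^2$ norms over the phases proves (i).

(ii) Choose $L=8k/\delta$. Then $w\leq4\delta$ for every $\varrho$. Indeed, if $w>4\delta$, then (i) gives $\sqrt w/2<(\delta w/4)^{1/4}$, that is $w<4\delta$, a contradiction. Moreover $P$ and $Q$ have rank at most $L$. The minimax theorem therefore provides a convex combination $M=\sum_i\lambda_iP_i^\perp\otimes Q_i^\perp$, where all $P_i,Q_i$ are projectors of rank at most $L$, such that $V^\dagger MV\leq4\delta\,\Id$.

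The operators $\bar P=\sum_i\lambda_iP_i$ and $\bar Q=\sum_i\lambda_iQ_i$ have trace at most $L$, and
\[
0\leq\Id-M\leq\bar P\otimes\Id+\Id\otimes\bar Q .
\]
Let $\Pi_{\B}$ and $\Pi_{\rE}$ be their spectral projectors for $(\delta,\infty)$, which have rank at most $L/\delta$. Set $\Pi=\Pi_{\B}^\perp\otimes\Pi_{\rE}^\perp$. Since $0\leq M\leq\Id$,
\[
\|\Pi(\Id-M)\|_\infty^2\leq\|\Pi(\Id-M)\Pi\|_\infty\leq2\delta,\qquad\|MV\|_\infty^2\leq\|V^\dagger MV\|_\infty\leq4\delta .
\]
We conclude by writing $\Pi V=\Pi MV+\Pi(\Id-M)V$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:trace}]
We start with the lower bound. Let $\hN$ be a CPTP map with Kraus rank $n$ and $\|\hN-\cN\|_{1\to1}\leq\eps$. As both maps are TP, $|\tr[P(\hN-\cN)(\varrho)]|\leq\eps/2$ for all states $\varrho$ and all $0\leq P\leq\Id$. Taking $\varrho$ pure and $P$ the support projector of $\hN(\varrho)$, which has rank at most $n$, shows that $\beta_{\eps/2}(\cN)\leq n$. Moreover, the Kraus operators of $\hN$ are contractions, so $\hN(\Id)\leq n\,\Id$. For $P,Q$ as in \eqref{eq:alpha}, this gives
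\[
\tr[P\cN(Q)]\leq\frac\eps2\tr Q+\tr[P\hN(Q)]\leq\frac\eps2\tr Q+n\tr P .
\]
Hence $\alpha_{\eps/2}(\cN)\leq n$ as well.

For the upper bound, set $\delta=(\eps/64)^2$ and $D'=8D/\delta^2$. Take $V'$ from Lemma \ref{lem:alpha} and $\Pi_{\B},\Pi_{\rE}$ from Lemma \ref{lem:beta}(ii). Let $\cN_0$ and $\cN_1$ be the CP maps with Stinespring operators
\[
V_0=(\Id\otimes\Pi_{\rE})V,\qquad V_1=(\Pi_{\B}\otimes\Pi_{\rE}^\perp)V' .
\]
These use orthogonal parts of $\rE$, so $V_0+V_1$ is a Stinespring operator for $\cN_0+\cN_1$. The difference
\[
V-V_0-V_1=(\Pi_{\B}^\perp\otimes\Pi_{\rE}^\perp)V+(\Pi_{\B}\otimes\Pi_{\rE}^\perp)(V-V')
\]
has operator norm at most $(2+2\sqrt2)\sqrt\delta\leq5\sqrt\delta\leq1$. It follows that
\[
\|\cN-\cN_0-\cN_1\|_{1\to1}\leq5\sqrt\delta\,\big(\|V\|_\infty+\|V_0+V_1\|_\infty\big)\leq15\sqrt\delta .
\]

We have $r_K(\cN_0)\leq D'$. The outputs of $\cN_1$ are supported on the range of $\Pi_{\B}$, whose dimension is at most $D'$. In addition, $\cN_1(\Id)\leq2D\,\Id\leq D'\Id$ and $\cN_1^*(\Id)\leq(1+\sqrt{2\delta})^2\Id\leq2\,\Id$. Proposition \ref{prop:core}, with parameters $D'$ and $\sqrt\delta$, thus gives an approximation $\hN_1$ of $\cN_1$. The CP map $\widetilde\cN=\cN_0+\hN_1$ satisfies
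\[
\|\widetilde\cN-\cN\|_{1\to1}\leq16\sqrt\delta=\frac\eps4,\qquad
r_K(\widetilde\cN)\leq D'+\frac{CD'}{\delta}\log^2\left(\frac{2D'}{\sqrt\delta}\right)\leq\frac{C}{\eps^6}D\log^2\left(\frac{4D}{\eps}\right).
\]

It remains to restore trace preservation, which we do as in \cite{LW}. The operator $T=\widetilde\cN^*(\Id)$ satisfies $\|T-\Id\|_\infty\leq\eps/4<1$. So $\hN(X)=\widetilde\cN(T^{-1/2}XT^{-1/2})$ defines a CPTP map with the same Kraus rank as $\widetilde\cN$. For every state $\varrho$,
\[
\|\hN(\varrho)-\widetilde\cN(\varrho)\|_1=\big\|\hN\big(\varrho-T^{1/2}\varrho T^{1/2}\big)\big\|_1\leq\big(1+\|T^{1/2}\|_\infty\big)\|\Id-T^{1/2}\|_\infty\leq\frac{3\eps}4 .
\]
Therefore $\|\hN-\cN\|_{1\to1}\leq\eps$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:rate}]
Fix $0<\delta<1$ and $\gamma>0$, and write $\alpha(m)=\alpha_\delta(\cN^{\otimes m})$ and $\beta(m)=\beta_\delta(\cN^{\otimes m})$. By Theorem \ref{th:trace}, it suffices to show that, for all large $m$,
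\begin{equation}\label{eq:four}
e^{m(R_1-4\gamma)}\leq\beta(m)\leq e^{m(R_1+4\gamma)},\qquad e^{m(R_2-4\gamma)}\leq\alpha(m)\leq e^{m(R_2+4\gamma)} .
\end{equation}
For the lower bounds we use the law of large numbers: for any state $\sigma$, the eigenvalues of $\sigma^{\otimes m}$ lying between $e^{-m(S(\sigma)+\gamma)}$ and $e^{-m(S(\sigma)-\gamma)}$ have total weight tending to $1$.

\smallskip\noindent\emph{Lower bound on $\beta(m)$.}
Let $\varrho$ attain $R_1$. Apply Lemma \ref{lem:beta}(i) to $\cN^{\otimes m}$ and $\varrho^{\otimes m}$, with $L=e^{m(R_1-\gamma)}$. Both $\cN(\varrho)$ and $\cN^c(\varrho)$ have entropy at least $R_1$, so $w\to1$. Hence $\beta(m)\geq(1-\sqrt\delta-o(1))^4L/2$.

\smallskip\noindent\emph{Lower bound on $\alpha(m)$.}
Let $\varrho$ attain $R_2$, and set $\lambda=e^{-m(S(\varrho)-\gamma)}$. Let $\widetilde\varrho$ be obtained from $\varrho^{\otimes m}$ by setting to zero all eigenvalues larger than $\lambda$. Let $P$ be the spectral projector of $\cN(\varrho)^{\otimes m}$ for the eigenvalues that are at least $e^{-m(S(\cN(\varrho))+\gamma)}$. Then $\tr[P\cN^{\otimes m}(\widetilde\varrho)]\to1$. Using \eqref{eq:alpha} with $Q=\widetilde\varrho/\lambda$, we get
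\[
1-o(1)\leq\delta+\alpha(m)\lambda\tr P\leq\delta+\alpha(m)e^{-m(R_2-2\gamma)} .
\]

\smallskip
The upper bounds must hold for entangled inputs, so we derive them from operator inequalities that tensorize. Replace $\B$ and $\rE$ by the supports of $\cN(\Id)$ and $\cN^c(\Id)$. This changes none of the quantities in \eqref{eq:four}, and now both channels send invertible states to invertible states.

Consider a function $f(\varrho)=\sum_\Phi c_\Phi S(\Phi(\varrho))$, where the $c_\Phi$ are real and $\Phi$ ranges over $\cN$, $\cN^c$ and the identity map. At an invertible state, its derivative in traceless directions is given by $\Gamma(\varrho)=-\sum_\Phi c_\Phi\Phi^*(\log\Phi(\varrho))$, and $\tr[\varrho\,\Gamma(\varrho)]=f(\varrho)$. The function $f+(\gamma/|\A|)\log\det$ attains its maximum at an invertible state $\varrho$. There, $\Gamma(\varrho)+(\gamma/|\A|)\varrho^{-1}=c\,\Id$ for some real $c$, and taking the trace against $\varrho$ gives $c=f(\varrho)+\gamma$. So there is an invertible state $\varrho$ with
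\begin{equation}\label{eq:grad}
\Gamma(\varrho)\leq(\max f+\gamma)\,\Id .
\end{equation}

\smallskip\noindent\emph{Upper bound on $\beta(m)$.}
By concavity of the entropy and the minimax theorem, there is $t\in[0,1]$ such that $f(\varrho)=tS(\cN(\varrho))+(1-t)S(\cN^c(\varrho))$ has maximum $R_1$. Take $\varrho$ as in \eqref{eq:grad}, and set $\sigma=\cN(\varrho)$, $\omega=\cN^c(\varrho)$ and
\[
O=-t\log\sigma\otimes\Id-(1-t)\,\Id\otimes\log\omega .
\]
Then $V^\dagger OV\leq(R_1+\gamma)\Id$. Expanding to first order in $u$, we find $u>0$, independent of $m$, such that $V^\dagger e^{uO}V\leq e^{u(R_1+2\gamma)}\Id$.

Set $L=e^{m(R_1+3\gamma)}$. Let $P$ and $Q$ be the spectral projectors of $\sigma^{\otimes m}$ and $\omega^{\otimes m}$ for $(1/L,\infty)$. They have rank at most $L$, and $P^\perp\otimes Q^\perp\leq L^{-u}(e^{uO})^{\otimes m}$. Hence
\[
\|(P^\perp\otimes Q^\perp)V^{\otimes m}\|_\infty^2\leq L^{-u}e^{mu(R_1+2\gamma)}=e^{-mu\gamma}.
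\]
For any unit vector $x\in\A^{\otimes m}$, the matrix of $(\Id-P^\perp\otimes Q^\perp)V^{\otimes m}x$ has rank at most $2L$. Its squared distance in $\|\cdot\|_2$ to the matrix of $V^{\otimes m}x$ is at most $e^{-mu\gamma}$. By the Eckart--Young theorem, $\beta(m)\leq2L$ as soon as $e^{-mu\gamma}\leq\delta$.

\smallskip\noindent\emph{Upper bound on $\alpha(m)$.}
Apply \eqref{eq:grad} to $f(\varrho)=S(\varrho)-S(\cN(\varrho))$. With $\sigma=\cN(\varrho)$, it reads $\cN^*(\log\sigma)-\log\varrho\leq(R_2+\gamma)\Id$. The left-hand side is the derivative at $u=0$ of $\varrho^{-u/2}\cN^*(\sigma^u)\varrho^{-u/2}$, which equals $\Id$ at $u=0$. So there is $u>0$, independent of $m$, such that
\begin{equation}\label{eq:schur}
\cN^*(\sigma^u)\leq e^{u(R_2+2\gamma)}\varrho^u .
\end{equation}
Write $\varrho^{\otimes m}=\sum_ip_iQ_i$ and $\sigma^{\otimes m}=\sum_jq_jP_j$ for the spectral decompositions with distinct eigenvalues. Then $V^{\otimes m}$ is the sum of at most $J=(m+1)^{|\A|+|\B|}$ blocks $V_{ij}=(P_j\otimes\Id)V^{\otimes m}Q_i$. We have $Q_i\leq\varrho^{\otimes m}/p_i$ and $P_j\leq(\sigma^u)^{\otimes m}/q_j^u$. Together with the $m$-th tensor power of \eqref{eq:schur}, these give
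\begin{align*}
\tr_{\rE^{\otimes m}}(V_{ij}V_{ij}^\dagger)&=P_j\,\cN^{\otimes m}(Q_i)\,P_j\leq(q_j/p_i)\,\Id,\\
V_{ij}^\dagger V_{ij}&=Q_i\,(\cN^*)^{\otimes m}(P_j)\,Q_i\leq e^{mu(R_2+2\gamma)}(p_i/q_j)^u\,\Id .
\end{align*}
Set $L=e^{m(R_2+3\gamma)}$, and let $0\leq P,Q\leq\Id$ act on $\B^{\otimes m}$ and $\A^{\otimes m}$ respectively. If $q_j/p_i\leq L$, the first estimate bounds $\|(P^{1/2}\otimes\Id)V_{ij}Q^{1/2}\|_2^2$ by $L\tr P$. Otherwise, the second one bounds it by $e^{-mu\gamma}\tr Q$. By the triangle inequality,
\[
\tr[P\cN^{\otimes m}(Q)]=\|(P^{1/2}\otimes\Id)V^{\otimes m}Q^{1/2}\|_2^2\leq J^2\big(e^{-mu\gamma}\tr Q+L\tr P\big).
\]
As $J$ is polynomial in $m$, we get $\alpha(m)\leq J^2L\leq e^{m(R_2+4\gamma)}$ for large $m$. This completes the proof of \eqref{eq:four}.
\end{proof}

\section{Consequences and applications}
\label{sec:applications}

\subsection{Relative approximation of output entropies and fidelities}

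Having \eqref{eq:order} together with exact trace preservation gives relative error bounds for many output quantities at once.

\begin{corollary}
Let $\hN$ be the channel given by Theorem \ref{th:main}. For every non-negative concave function $f$ on $\cD(\B)$ and every $\varrho\in\cD(\A)$,
\[
(1-\eps)f(\cN(\varrho))\leq f(\hN(\varrho))\leq(1+\eps)f(\cN(\varrho)).
\]
\end{corollary}

\begin{proof}
By \eqref{eq:order} and trace preservation, there are states $\tau,\tau'$ such that $\hN(\varrho)=(1-\eps)\cN(\varrho)+\eps\tau$ and $\cN(\varrho)=(\hN(\varrho)+\eps\tau')/(1+\eps)$. Apply concavity to both identities, and use $f\geq0$.
\end{proof}

This covers the von Neumann entropy and the fidelity $\sigma\mapsto\|\sqrt\sigma\sqrt\omega\|_1$ with any fixed state $\omega$. In particular, $Cd/\eps^2$ Kraus operators reproduce all output fidelities up to $\eps$, where $d=\max(|\A|,|\B|)$. The corresponding bound in \cite[Section 5.1]{LW} is $Cd\log(|\rE|/\eps)/\eps^4$.

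\subsection{Reference systems of bounded dimension}

\begin{corollary}
Let $\cN$ be a CPTP map, let $0<\eps<1$, and let $\cI_k$ be the identity map on $\cL(\C^k)$. The least Kraus rank of a CPTP map $\hN$ such that the pair $\cN\otimes\cI_k$, $\hN\otimes\cI_k$ satisfies \eqref{eq:order} lies between $r$ and $Cr/\eps^2$, where $r=\rloc(\cN\otimes\cI_k)\leq k\,\rloc(\cN)$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{th:main} to $\cN\otimes\cI_k$. The resulting Kraus operators are linear combinations of the $K_i\otimes\Id$, so the resulting channel has the form $\hN\otimes\cI_k$. To bound $r$, let $\cK$ be the span of the $K_i$ and let $x=\sum_{j=1}^kx_j\otimes e_j$. Then $(\cK\otimes\Id)x\subset\bigoplus_j\cK x_j\otimes e_j$, which has dimension at most $k\,\rloc(\cN)$. The same argument applies to the dual map.
\end{proof}

\subsection{The entropy difference conjecture}

The formula suggested in \cite{LW} gives the correct rate once it is regularized.

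\begin{corollary}
For every CPTP map $\cN$, $R(\cN)=\lim_{m\to\infty}\Delta(\cN^{\otimes m})/m$.
\end{corollary}

\begin{proof}
Take any input state on $\A^{\otimes m}$, and label entropies by the systems they refer to. By strong subadditivity,
\[
S(\A^m)-S(\B^m)=S(\rE^m|\B^m)\leq\sum_iS(\rE_i|\B_i)\leq mR_2 .
\]
By the Araki--Lieb inequality, $S(\B^m)-S(\A^m)\leq\min\{S(\B^m),S(\rE^m)\}$. This is at most $mR_1$, by subadditivity and by concavity applied to the average of the $m$ input marginals. So $\Delta(\cN^{\otimes m})\leq mR(\cN)$.

In the other direction, product inputs give $\Delta(\cN^{\otimes m})\geq mR_2$. Next, set $k=\beta_\delta(\cN^{\otimes m})$. By minimality of $k$, some pure input has an output whose eigenvalues, after the $k-1$ largest are removed, have total weight more than $\delta$. Each of them is at most $1/k$, so $\Delta(\cN^{\otimes m})\geq\delta\log k$. Using \eqref{eq:four} and then letting $\gamma\to0$ and $\delta\to1$, we obtain $\liminf_m\Delta(\cN^{\otimes m})/m\geq R_1$.
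\end{proof}

The regularization cannot be dropped. Let $\cN$ be the qubit channel that applies each of the three non-trivial Pauli operators with probability $p/3$, where $0<p<3/4$. The function $S(\cN(\varrho))-S(\varrho)=-S(\rE|\B)$ is convex, and it is non-negative because $\cN$ is unital. Its maximum is therefore attained at a pure state, which gives $\Delta(\cN)=h_2(2p/3)$, with $h_2$ the binary entropy. Evaluating $R_1$ at the maximally mixed state gives
\[
R(\cN)\geq\min\{\log2,\ h_2(p)+p\log3\}>h_2(2p/3).
\]
The last inequality holds because $2p/3<1/2$, and because $(1-2p/3,2p/3)$ is a proper coarse-graining of $(1-p,p/3,p/3,p/3)$.

\section{Discussion}
\label{sec:discussion}

For approximation in the operator order, the local rank determines the optimal Kraus rank of every channel up to a factor $C/\eps^2$. This factor is needed for the fully randomizing channel in large dimension, but not for channels with $r_K=\rloc$. It would be interesting to describe the dependence on $\eps$ channel by channel.

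For the trace norm, our answer is exact only at the level of rates. The two bounds in Theorem \ref{th:trace} involve different smoothing parameters, and we do not claim that the power $\eps^{-6}$ is optimal. The logarithmic factor comes from Dudley's inequality in Proposition \ref{prop:core}, and we do not know whether it can be removed.

Finally, our constructions are random and use a full description of the channel. Explicit approximations of a general channel, which \cite{LW} also asks for, remain to be found, as do efficient circuits that achieve the rate of Theorem \ref{th:rate}.

\begin{thebibliography}{99}

\bibitem{AP} J.~M. Altschuler and P.~A. Parrilo. Kernel approximation on algebraic varieties. arXiv:2106.02755.

\bibitem{Aubrun} G.~Aubrun. On almost randomizing channels with a short Kraus decomposition. \emph{Commun. Math. Phys.} 288 (2009). arXiv:0805.2900.

\bibitem{Barvinok} A.~Barvinok. Estimating $L^\infty$ norms by $L^{2k}$ norms for functions on orbits. \emph{Found. Comput. Math.} 2 (2002).

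\bibitem{BLM} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{FBB} P.~Faist, M.~Berta and F.~Brand\~ao. Thermodynamic capacity of quantum processes. \emph{Phys. Rev. Lett.} 122, 200601 (2019). arXiv:1807.05610.

\bibitem{Flanders} H.~Flanders. On spaces of linear transformations with bounded rank. \emph{J. London Math. Soc.} 37 (1962).

\bibitem{HLSW} P.~Hayden, D.~Leung, P.~W. Shor and A.~Winter. Randomizing quantum states: constructions and applications. \emph{Commun. Math. Phys.} 250 (2004).

\bibitem{LW} C.~Lancien and A.~Winter. Approximating quantum channels by completely positive maps with small Kraus rank. \emph{Quantum} 8, 1320 (2024). arXiv:1711.00697.

\bibitem{LT} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem{LPP} F.~Lust-Piquard and G.~Pisier. Non commutative Khintchine and Paley inequalities. \emph{Ark. Mat.} 29 (1991).

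\bibitem{MW} M.~Meyer and M.~Woodroofe. On the degrees of freedom in shape-restricted regression. \emph{Ann. Statist.} 28 (2000).

\bibitem{Pisier} G.~Pisier. Real interpolation between row and column spaces. arXiv:1109.1860.

\bibitem{RR} V.~Reis and T.~Rothvoss. Linear size sparsifier and the geometry of the operator norm ball. \emph{Proc. SODA} (2020).

\bibitem{Rothvoss} T.~Rothvoss. Constructive discrepancy minimization for convex sets. \emph{SIAM J. Comput.} 46 (2017).

\bibitem{dSP} C.~de Seguins Pazzis. Local linear dependence seen through duality I. arXiv:1306.1845.

\bibitem{ZK} Y.~Zhang and J.~Kileel. Norming sets for tensor and polynomial sketching. arXiv:2506.05174.

\end{thebibliography}

\end{document}
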